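\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{How Many Periods Identify the Distribution of Bundle Valuations from Item Prices?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study a panel model in which agents choose among all bundles of $J$ goods. Each agent has her own permanent valuation of every bundle, and no bundle-specific price or regressor is required. Utility is additive in item prices, valuations, and transitory bundle-level shocks of unknown distribution. We assume that prices are exogenous with full support, that shocks are independent over time and of the valuations, and that the unobservables have exponential moments. For $J\geq3$, the joint distribution of the valuations is identified if and only if the panel has at least $2^{J-1}$ periods. For two goods, three periods suffice, and two suffice if the shocks are additive across goods or have known distributions. Whatever $J$ is, three periods identify the share of agents for whom a given pair of goods are complements. If only pairs of goods interact, the required length is between $(J+1)/2$ and $J+1$. It remains exponential if one assumes instead that all goods are complements, that all are substitutes, or that shocks are logit. With far fewer than $2^{J/2}$ periods, two populations can be indistinguishable although one nonlinear tariff sells to everyone in the first and to almost no one in the second.

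\medskip
\noindent{\small\emph{JEL classification}: C14, C33, C35.}

\noindent{\small\emph{Keywords}: Bundle choice; Complementarity; Nonparametric identification; Panel data; Mixed logit.}
\end{abstract}

\section{Introduction}

Two goods may sell together because each is worth more in the presence of the other, or because people who like one tend to like the other. These explanations have different implications for bundle discounts, mergers, and new products. \cite{G07} pointed to two sources of information that can separate them: variables that shift the utility of a single good, such as its price, and repeated choices by the same consumer. He combined them in a parametric model. The same goods can, however, be complements for one household and substitutes for another. The object of interest is then the joint distribution, across households, of the valuations of all bundles. We ask whether the two sources of information identify this distribution without parametric assumptions, and how many choices per household are needed.

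Existing distribution-free results restrict this heterogeneity, remove it, or bound it. \cite{FL17} identified a bundle choice model without bundle-specific prices, in which observables determine the sign of the interaction. \cite{OYZ20} used identification at infinity in a cross-section. \cite{SK14} studied a finite population without utility shocks, and \cite{CFJSW22} identified Gaussian item valuations from sales data. \cite{DHK22} allowed a random interaction term in a two-good random coefficients model for market-level data. \cite{AR22} and \cite{W23} obtained bounds on the share of agents for whom two goods are complements, the latter with panel data. Our starting point is the panel model of \cite{OY23}, which gives each agent a fixed effect for every good and every bundle. They estimate the coefficients of item-specific and bundle-specific regressors by comparisons that eliminate these effects. The effects themselves, which govern who treats the goods as complements and by how much, are not recovered.

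This paper recovers their joint distribution and determines the exact panel length required. We take utility to be additive, and we assume that item prices are exogenous and have full support. Transitory shocks are independent over time and of the valuations. Their distribution is unknown, may change over time, and may have any dependence across bundles. All unobservables have exponential moments. Our main result is that, in this model with $J\geq3$ goods and $T$ periods,
\[
\text{the distribution of valuations is identified}\quad\Longleftrightarrow\quad T\geq2^{J-1}.
\]
Neither of the two obvious counts gives this number. There are $2^J-1$ valuations and $J$ prices per period, which suggests $(2^J-1)/J$ periods. Measuring one valuation difference per period takes $2^J-1$. We show that each period after the first can recover two new coordinates, even with unknown shocks. We also show that, on an open set of preferences, a period can reveal only one of $2^{J-1}$ particular coordinates.

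The failure in short panels can be large. With twenty goods and a year of weekly data, we construct two observationally equivalent populations and a tariff that sells to every agent in the first and to less than $2.1\%$ of the second. On the other hand, short panels identify many quantities of interest, and limiting the order of the interactions makes the required length polynomial in $J$. Table \ref{tab} lists these results.

\begin{table}[ht]
\centering
\caption{Periods needed for identification under Assumptions P1--P4}\label{tab}
\begin{tabular}{lcc}
\toprule
Distribution to be identified & Necessary & Sufficient\\
\midrule
All valuations, $J\geq3$ & $2^{J-1}$ & $2^{J-1}$\\
All valuations, $J=2$ & $2$ & $3$\\
All valuations, $J=2$, shocks additive across goods & $2$ & $2$\\
Valuation of one bundle of $k\geq2$ goods & $k$ & $k$\\
Interaction among $k\geq3$ given goods & $2^{k-1}$ & $2^{k-1}$\\
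All valuations, pairwise interactions only & $(J+1)/2$ & $J+1$\\
All valuations, logit shocks & $(2^J-1)/J$ & $2^{J-1}$\\
All valuations, complements, $J\geq 3$, no covariates & $\binom{J}{\lfloor J/2\rfloor}$ & $2^{J-1}$\\
All valuations, substitutes, no covariates & $(2^J-1)/(J+1)$ & $O(2^J/J)$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from other work. Prices act as special regressors in the sense of \cite{L00} and \cite{HL02}. We separate permanent from transitory terms along one margin by the lemma of \cite{K67}; see also \cite{EW12}. The number of periods needed to identify a mixture of choice models was studied for finitely many types by \cite{KS09}. Exponential requirements also arise in combinatorial auctions \citep{NS06,BN09}, where the task is to question given bidders adaptively. Here prices are not adapted to the agent, and the target is a population distribution. Our tariff example applies the approximate inclusion--exclusion phenomenon of \cite{LN90}, with a construction modeled on \cite{S08}.

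Section \ref{sec2} presents the model, the main result, and a consistent estimator. Section \ref{sec3} considers restrictions on the interactions and on the shocks. Section \ref{sec4} concludes. Appendixes \ref{appA} and \ref{appB} prove the theorems, and Appendix \ref{appC} proves the technical lemmas.

\begin{notation}
Goods are indexed by $j,l\in\cJ=\{1,\dots,J\}$ and periods by $s,t$. A bundle is a set $d\subseteq\cJ$, and $\cD$ is the set of all bundles. For $x\in\R^J$, let $x(d)=\sum_{j\in d}x_j$. A valuation is a vector $a=(a_d)_{d\in\cD}$ with $a_\emptyset=0$, regarded as a point of $\R^{2^J-1}$. We write $a_1$ and $a_{12}$ for $a_{\{1\}}$ and $a_{\{1,2\}}$. The indicator of an event is $1[\cdot]$, and $1_d\in\{0,1\}^J$ is the incidence vector of $d$. A finite signed measure $\nu$ has an \emph{exponential moment} if $\int e^{c\|u\|}|\nu|(du)<\infty$ for some $c>0$. For prices, ``a.e.'' refers to Lebesgue measure.
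\end{notation}

\section{Panel Data Model}\label{sec2}

An agent faces $J\geq2$ goods in periods $t=1,\dots,T$. Her utility from bundle $d$ and her choice are
\begin{equation}\label{model}
U_{dt}=X_t(d)+Z_{dt}'\beta+\alpha_d+\xi_{dt},\qquad D_t=\arg\max_{d\in\cD}U_{dt},
\end{equation}
with all terms equal to zero for $d=\emptyset$. The variable $X_{jt}$ is minus the price of good $j$, so utility is measured in money. The covariates $Z_{dt}$ may be specific to goods, bundles, or agents, and may be absent. The permanent valuation $\alpha=(\alpha_d)$ and the shocks $\xi_t=(\xi_{dt})$ are unobserved. We observe $D=(D_t)$, $X=(X_{jt})$, and $Z=(Z_{dt})$.

Every valuation has a unique expansion
\begin{equation}\label{mobius}
\alpha_d=\sum_{\emptyset\neq S\subseteq d}\Gamma_S,\qquad \Gamma_S=\sum_{d\subseteq S}(-1)^{|S\setminus d|}\alpha_d .
\end{equation}
We call $\Gamma_S$ the interaction among the goods in $S$. In particular, an agent regards goods 1 and 2 as complements, in the absence of the other goods, if $\Gamma_{12}=\alpha_{12}-\alpha_1-\alpha_2>0$.

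A \emph{structure} consists of $\beta$ and the distributions of $\alpha,\xi_1,\dots,\xi_T$ given $Z$. Two structures are observationally equivalent if they generate the same distribution of $(D,X,Z)$. A feature is identified if it takes the same value at any two observationally equivalent structures that satisfy the stated assumptions.

\subsection{Identification}

We use the following conditions.
\begin{itemize}
\item[\textbf{P1}] Given $Z$, the vectors $X,\alpha,\xi_1,\dots,\xi_T$ are mutually independent, and $\E[\xi_t|Z]=0$.
\item[\textbf{P2}] Given $Z$, $X$ has an a.e.\ positive density on $\R^{JT}$.
\item[\textbf{P3}] Given $Z$, the distributions of $\alpha,\xi_1,\dots,\xi_T$ have exponential moments.
\item[\textbf{P4}] If covariates are present, then $T\geq2$ and no $b\neq0$ satisfies $(Z_{d2}-Z_{d1})'b=0$ almost surely for all $d$.
\end{itemize}

Under P1 and P2, ties have probability zero. The valuations may depend on $Z$ in any way, so they are fixed effects with respect to every regressor except prices. Their distribution may be discrete, continuous, or singular. Interactions may take either sign and may be correlated with stand-alone tastes. Assumption P3 covers logit, probit, bounded, and degenerate shocks. Assumption P4 is a rank condition for $\beta$.

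Model (\ref{model}) does not nest the model of \cite{OY23}. They allow nonseparable utility, a multiplicative interaction shock, serial dependence, and dependence between the fixed effects and all regressors. We give up these features in order to identify the distribution of the effects.

To see the idea, take two goods, two periods, and no shocks or covariates. If good 2 is prohibitively expensive in period 1, the agent buys good 1 exactly when $\alpha_1+X_{11}>0$. Varying $X_{11}$ therefore lets us condition period-2 behavior on $\alpha_1=r$. At $X_2=(x_1,x_2)$, the conditional probability of not buying good 2 is
\[
P\big(\alpha_2<\max\{0,r+x_1\}-x_2,\ \ \alpha_{12}<\max\{0,r+x_1\}-x_1-x_2\ \big|\ \alpha_1=r\big).
\]
The two thresholds range over $\R^2$, so the second period recovers two further coordinates jointly with the first. With more goods, extreme prices confine the choice to four bundles, two of which have valuations recovered in earlier periods. Repeating the argument recovers $1+2(T-1)$ coordinates, which equals $2^J-1$ when $T=2^{J-1}$.

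Bundle-level shocks create two difficulties. They cannot be removed by a deconvolution in prices, because there are fewer prices than shocks. We replace the deconvolution by a triangular system of moment equations. Their distribution is also unknown. We learn their effect on choice among a few bundles by using the other periods to condition on the valuations of those bundles.

\begin{theorem}\label{T1}
Suppose Assumptions P1--P4 hold.
\begin{itemize}
\item[(i)] If $T\geq\max\{3,2^{J-1}\}$, then $\beta$ and the distribution of $\alpha$ given $Z$ are identified.
\item[(ii)] The same is true for $J=T=2$ if the shock distributions are known, or if the shocks are additive across goods, that is, $\xi_{\{1,2\}t}=\xi_{\{1\}t}+\xi_{\{2\}t}$.
\item[(iii)] If $T>\max\{3,2^{J-1}\}$ and $\alpha$ has an a.e.\ positive density given $Z$, then the distribution of each $\xi_t$ given $Z$ is identified as well.
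\end{itemize}
\end{theorem}

The proof is in Appendix \ref{appA}. In case (iii) the whole structure is identified. Hence so is demand under every nonlinear tariff, although no bundle discount need appear in the data.

\subsection{Shorter Panels}

The next result shows that $2^{J-1}$ cannot be lowered. We say that the shocks have \emph{bounded interactions} if, for some constant $B$,
\begin{equation}\label{bdd}
\Big|\xi_{dt}-\sum_{j\in d}\xi_{\{j\}t}\Big|\leq B\quad\text{almost surely, for all }d\text{ and }t.
\end{equation}
This holds for all bounded shocks and for all shocks that are additive across goods.

\begin{theorem}\label{T2}
Suppose Assumptions P1--P3 hold, there are no covariates, and $T<2^{J-1}$. Take any structure in which the shocks have bounded interactions and $\alpha$ has a density bounded away from zero on compact sets. There is an observationally equivalent structure with the same shock distributions and a different distribution of $\Gamma_{\cJ}$, and hence of $\alpha$.
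\end{theorem}

Theorems \ref{T1} and \ref{T2} give the equivalence stated in the introduction. The failure occurs, for example, at every nondegenerate normal distribution of $\alpha$. Its source is a set of agents who dislike bundles with an odd number of goods. For such agents, at any prices, at most one odd bundle is worth considering. A history of $T$ choices thus involves at most $T$ of the $2^{J-1}$ odd valuations.

One might hope that the missing information matters little for counterfactuals. This is false when $T$ is small relative to $2^{J/2}$. A \emph{tariff} assigns a price $\pi_d$ to each bundle, with $\pi_\emptyset=0$.

\begin{theorem}\label{T3}
Suppose Assumptions P1--P2 hold, there are no shocks or covariates, and $K=\lfloor2^{J-1}/T^2\rfloor\geq2$. There are two observationally equivalent, finitely supported distributions of $\alpha$ and a tariff with the following property. Under the tariff, every agent in the first population makes a purchase, while a fraction of at most $4/(K-1)$ of the second does.
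\end{theorem}

For $J=20$ and $T=52$ we have $K=193$, which gives the example in the introduction. Quantities that involve few goods are much less demanding. None of the following requirements depends on $J$.

\begin{theorem}\label{T4}
Suppose Assumptions P1--P4 hold, and let $S$ be a set of $k\geq2$ goods. Conditional on $Z$:
\begin{itemize}
\item[(i)] all moments of $\alpha$ of order at most $T$ are identified if $T\geq2$;
\item[(ii)] the distribution of $\alpha_S$ is identified if $T\geq k$;
\item[(iii)] the joint distribution of $(\alpha_d)_{d\subseteq S}$, and hence that of $\Gamma_S$, is identified if $T\geq\max\{3,2^{k-1}\}$.
\end{itemize}
Even without shocks or covariates, the distribution of $\alpha_S$ is not identified if $T<k$, and that of $\Gamma_S$ is not identified if $T<2^{k-1}$.
\end{theorem}

\begin{remark}
By part (i), two periods identify the covariance matrix of all valuations. They therefore identify a normal specification for $\alpha$, although by Theorem \ref{T2} normality can then be indistinguishable from other distributions. By part (iii), three periods point identify $P(\Gamma_{jl}>0)$ for each pair of goods. \cite{AR22} and \cite{W23} bound shares of this kind under weaker assumptions.
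\end{remark}

\subsection{Estimation}

The identification argument takes limits in prices, but an estimator need not do so. Suppose there are no covariates. Fix $c,C>0$, and let $\Theta$ be the set of structures with mean-zero shocks such that $\E e^{c\|\alpha\|}\leq C$ and $\E e^{c\|\xi_t\|}\leq C$ for all $t$. Let $p_\theta(\mathbf d|x)$ be the probability under $\theta$ that $d_t$ is the unique best bundle in each period $t$, where $\mathbf d=(d_1,\dots,d_T)$. Given an i.i.d.\ sample of $N$ agents, let $\hat\theta\in\Theta$ come within $1/N$ of minimizing
\[
Q_N(\theta)=\frac1N\sum_{i=1}^N\sum_{\mathbf d\in\cD^T}\big(1[D_i=\mathbf d]-p_\theta(\mathbf d|X_i)\big)^2 .
\]

\begin{theorem}\label{T5}
Suppose Assumptions P1--P2 hold, the true structure is in $\Theta$, and $T\geq\max\{3,2^{J-1}\}$. Almost surely, the distribution of $\alpha$ under $\hat\theta$ converges weakly to the true one.
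\end{theorem}

\section{Restricted Models}\label{sec3}

This section asks which common restrictions shorten the required panel.

\subsection{Low-Order Interactions}

A valuation has \emph{order at most $m$} if $\Gamma_S=0$ whenever $|S|>m$. The case $m=2$ is the pairwise model, and $m=J$ is no restriction. Define
\[
T_{J,m}=\sum_{k=0}^{m-1}\binom{J-1}{k},\qquad\text{so that}\quad T_{J,2}=J\quad\text{and}\quad T_{J,J}=2^{J-1}.
\]

\begin{theorem}\label{T6}
Suppose Assumptions P1--P4 hold and $\alpha$ has order at most $m$, where $2\leq m\leq J$. Then $\beta$ and the distribution of $\alpha$ given $Z$ are identified if $m\geq3$ and $T\geq T_{J,m}$, or if $m=2$ and $T\geq J+1$. If the shock distributions are known, $T\geq T_{J,m}$ suffices for every $m$.
\end{theorem}

The order of the shocks is not restricted. The next subsection gives a lower bound of the same order, $J^{m-1}$, for fixed $m$.

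\subsection{Logit Shocks}

In the panel mixed logit model, $\xi_{dt}=e_{dt}-e_{\emptyset t}$, where the $e_{dt}$ are i.i.d.\ standard type I extreme value variables. A valuation of order at most $m$ has $n=\sum_{k=1}^m\binom Jk$ free coefficients $\Gamma_S$.

\begin{theorem}\label{T7}
Suppose Assumptions P1--P3 hold with logit shocks and no covariates, and $\alpha$ has order at most $m$. Let $JT<n$. If the coefficients have a density bounded away from zero on some ball in $\R^n$, then a different distribution of the coefficients, with the same logit shocks, is observationally equivalent.
\end{theorem}

Since $n/J=\sum_{k=1}^m\frac1k\binom{J-1}{k-1}\geq T_{J,m}/m$, the number of periods needed at order $m$ lies between $T_{J,m}/m$ and $T_{J,m}+1$. For $m=2$ the lower bound $n/J$ is $(J+1)/2$, and for $m=J$ it is $(2^J-1)/J$.

\begin{remark}
The case $J=2$, $T=1$ shows that the cross-sectional mixed logit with a random interaction is not nonparametrically identified from item prices. This is consistent with \cite{FKRB12}, where the random coefficients multiply regressors that vary.
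\end{remark}

\begin{remark}
With logit shocks, large support is unnecessary. Each logit probability extends holomorphically to $\{|\mathrm{Im}\,x_j|<\pi/(3J)\text{ for all }j\}$. There it is bounded by 2 uniformly in $\alpha$, because every term of its denominator has argument less than $\pi/3$ in absolute value. The probabilities of choice histories are thus real analytic in prices. Theorem \ref{T6} therefore holds for the panel mixed logit if, given $Z$, prices have a positive density on some open set.
\end{remark}

\subsection{Complements and Substitutes}

Suppose there are no covariates. We say that \emph{all goods are complements} if, almost surely and for each $t$, the valuation $u=\alpha+\xi_t$ satisfies
\begin{equation}\label{second}
u_{d\cup\{j,l\}}-u_{d\cup\{j\}}-u_{d\cup\{l\}}+u_d\geq0\qquad\text{for all }d\text{ and all distinct }j,l\notin d .
\end{equation}
We say that \emph{all goods are substitutes} if the reverse inequalities hold.

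\begin{theorem}\label{T8}
Suppose Assumptions P1--P3 hold and there are no covariates.
\begin{itemize}
\item[(i)] If all goods are complements, identification of the distribution of $\alpha$ requires $T\geq\binom J{\lfloor J/2\rfloor}$.
\item[(ii)] If all goods are substitutes, it requires $T\geq(2^J-1)/(J+1)$. It holds if $T\geq C_12^J/J$, where $C_1$ is an absolute constant.
\end{itemize}
\end{theorem}

Knowing that all goods are substitutes thus saves a factor of order $J$. Knowing that all are complements saves at most a factor of order $\sqrt J$.

\section{Conclusions}\label{sec4}

Under Assumptions P1--P4, repeated choices at item prices identify the joint distribution of bundle valuations without a parametric form for either valuations or shocks. For $J\geq3$ the number of periods required is exactly $2^{J-1}$. Three periods suffice for the interaction between a given pair of goods. With many goods, limiting the order of the interactions removes the exponential growth, whereas sign restrictions and logit shocks do not.

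Some questions remain open. We do not know whether two periods suffice for two goods when the shocks are unknown and not additive across goods. The thresholds in Section \ref{sec3} are bounded but not determined exactly. We have also not derived convergence rates, which are likely to be slow because the argument involves deconvolution.

\appendix
\part*{\Large Appendix}

\section{Proofs of the Identification Results}\label{appA}

We compare two observationally equivalent structures, marking the second with a tilde, and we condition on $Z=z$ outside a null set. We absorb $Z_{dt}'\beta$ into $\xi_{dt}$, so that $\E\xi_{dt}=z_{dt}'\beta$. Let $\mu$ and $\tilde\mu$ be the two distributions of $\alpha$.

We repeatedly use the fact that a signed measure with an exponential moment has a real analytic Fourier transform. Such a measure is determined by its moments, or by its transform near zero. If its total mass is nonzero, its transform is nonzero on a dense set, so convolution with it is injective on finite signed measures.

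\subsection{Faces and Plans}

For $A\subseteq A'$, the \emph{face} $F=[A,A']$ is the set $\{d:A\subseteq d\subseteq A'\}$. Its dimension is $|A'\setminus A|$. For $d\in F$, define
\[
p^F_t(d|x,a)=P\big(a_d+\xi_{dt}+x(d)>a_{d'}+\xi_{d't}+x(d')\ \text{ for all }d'\in F\setminus\{d\}\big).
\]
This depends only on the prices of the goods in $A'\setminus A$ and on $a^F=(a_{A\cup c}-a_A)_{c\subseteq A'\setminus A}$. Choice within $F$ is thus an instance of the model with fewer goods. By (\ref{mobius}), $a^F$ has order at most $m$ if $a$ does. An \emph{edge} is a face $e=[d,d\cup\{j\}]$ of dimension one, and we write $r_e(a)=a_{d\cup\{j\}}-a_d$.

\begin{lemma}\label{L1}
For all faces $F_t$, all $d_t\in F_t$, and a.e.\ $x$,
\begin{equation}\label{faces}
\int\prod_{t=1}^Tp_t^{F_t}(d_t|x_t,a)\,\mu(da)=\int\prod_{t=1}^T\tilde p_t^{F_t}(d_t|x_t,a)\,\tilde\mu(da).
\end{equation}
\end{lemma}

A face of dimension zero contributes the factor 1, so any period can be omitted from (\ref{faces}).

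\begin{lemma}\label{L2}
Let $T\geq2$. Then $\beta=\tilde\beta$. For every edge $e$ and period $t$, the variable $r_e(\xi_t)$ has the same distribution under both structures. So does $(r_{e_1}(\alpha),\dots,r_{e_T}(\alpha))$, for any edges $e_1,\dots,e_T$.
\end{lemma}

Fix the order $m$. A \emph{step} is a pair $(S,L)$ of disjoint sets of goods such that $S\neq\emptyset$ and either $|L|\leq1$ or $|S|=m-1$. Its \emph{new coefficients} are $\Gamma_S$ and $\Gamma_{S\cup\{j\}}$ for $j\in L$. With $j_S=\min S$, its face is $F=[S\setminus\{j_S\},S\cup L]$, which has dimension $|L|+1$. Its \emph{kernel} in period $t$ is $h(x,a)=p_t^F(S|x,a)$.

A \emph{plan} is a sequence of steps with two properties:
\begin{itemize}
\item[-] The sets of new coefficients partition $\{\Gamma_R:1\leq|R|\leq m\}$.
\item[-] At each step $(S,L)$, every such $\Gamma_R$ with $R\subseteq S\cup L$ and $R\not\supseteq S$ was new at an earlier step.
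\end{itemize}
The coefficients that were new at earlier steps are called \emph{old}. Any $R$ with $S\subseteq R\subseteq S\cup L$ and $|R|\leq m$ indexes a new coefficient. Hence the kernel of a step depends only on its old and new coefficients.

\begin{lemma}\label{L3}
For $2\leq m\leq J$, there is a plan with $T_{J,m}$ steps. There is also a plan whose faces all have dimension less than $J$, with $T_{J,m}$ steps if $m\geq3$ and $J+1$ steps if $m=2$.
\end{lemma}

\begin{lemma}\label{L4}
Fix a step of a plan, a shock distribution with an exponential moment, and values of the old coefficients. Let $\nu$ be a signed measure on the new coefficients with an exponential moment. If $\int h(x,\cdot)\,d\nu=0$ for a.e.\ $x$, then $\nu=0$.
\end{lemma}

\begin{lemma}\label{L5}
Let $h_1,\dots,h_n$ be the kernels of a plan, each computed from a shock distribution with an exponential moment. Let $\nu$ be a signed measure, with an exponential moment, on valuations of order at most $m$. If $\int\prod_{s=1}^nh_s(x_s,a)\,\nu(da)=0$ for a.e.\ $(x_1,\dots,x_n)$, then $\nu=0$.
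\end{lemma}

\subsection{Proofs of Theorems \ref{T6} and \ref{T1}}

\begin{proof}[Proof of Theorem \ref{T6}]
Lemma \ref{L2} gives $\beta=\tilde\beta$. If the shock distributions are known, the two structures then have the same kernels. Assign the steps of the first plan in Lemma \ref{L3} to distinct periods. By (\ref{faces}) and Lemma \ref{L5}, $\mu-\tilde\mu=0$.

Now let the shock distributions be unknown. Call a face $F$ \emph{matched} if, for all $t$ and $d\in F$ and for a.e.\ $x$,
\[
p_t^F(d|x,\cdot)=\tilde p_t^F(d|x,\cdot)\qquad(\mu+\tilde\mu)\text{-almost everywhere.}
\]
Edges are matched by Lemma \ref{L2}. For $2\leq k\leq J$, let $n_k$ be the length of the second plan in Lemma \ref{L3} for $k$ goods and order $\min\{m,k\}$. If $m=2$, then $n_k=k+1$. If $m\geq3$, then $n_2=3$ and $n_k=\sum_{l<m}\binom{k-1}{l}$ for $k\geq3$, so that $n_3=4$. In both cases $n_k$ is strictly increasing in $k$. We prove the following for every face $F$ of dimension $k$, by induction on $k\geq2$:
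\begin{itemize}
\item[(a)] If $T\geq n_k$, then $\alpha^F$ has the same distribution $\mu^F$ under both structures.
\item[(b)] If $T\geq n_k+1$, then $F$ is matched.
\end{itemize}

Let $T\geq n_k$. Since $n_{k'}+1\leq n_k$ for $2\leq k'<k$, all faces of dimension less than $k$ are matched. Take the second plan of Lemma \ref{L3} for the $k$-good model on $F$, and assign its steps to distinct periods. Its faces are matched, so we may replace each $\tilde h_s$ by $h_s$ on the right side of (\ref{faces}). Lemma \ref{L5}, applied to the difference of the two distributions of $\alpha^F$, gives (a).

Let $T\geq n_k+1$, and fix $t$ and $d\in F$. Assign the same plan to periods other than $t$, and use $F$ in period $t$. By (a), equation (\ref{faces}) becomes
\[
\int\prod_{s}h_s(x_s,\cdot)\,\big[p_t^F(d|x_t,\cdot)-\tilde p_t^F(d|x_t,\cdot)\big]\,d\mu^F=0 .
\]
For a.e.\ $x_t$, Lemma \ref{L5} applies to the signed measure $[p_t^F-\tilde p_t^F]\mu^F$ and shows that it vanishes. This proves (b).

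The theorem is statement (a) with $k=J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For $m=J$ we have $n_J=\max\{3,2^{J-1}\}$. Part (i), and part (ii) with known shock distributions, are therefore cases of Theorem \ref{T6}.

In part (iii), the face $\cD$ is matched by (b). Hence $P(\xi_{dt}<-a_d-x(d)\text{ for all }d\neq\emptyset)$ is the same under both structures for a.e.\ $(x,a)$. The distribution functions of $\xi_t$ then agree a.e., and so everywhere.

It remains to treat $J=T=2$ with additive shocks. It suffices to show that the shock distributions agree. Fix $t$. In this period, move the known covariate terms from the shock to the valuation. Thus $a=(\alpha_d+z_{dt}'\beta)_d$ is random, and the shock is generated by an independent vector $(\epsilon_1,\epsilon_2)$. By Lemma \ref{L2}, the marginal distributions of $a_1$, $\epsilon_1$, and $\epsilon_2$ agree under the two structures.

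Use the edge $[\emptyset,\{1\}]$ in the other period, and apply (\ref{faces}) and Lemma \ref{L4} with the step $(\{1\},\emptyset)$. It follows that $P(D_t=d\mid X_t=x,a_1=r)$ agrees for almost all $(x,r)$. By Fubini's theorem we may substitute $x_1=u-r$ and integrate over $r$. Define the random function
\[
\tau(u)=\max\{a_2,\,a_{12}-a_1+u\}-\max\{0,u\}.
\]
At $x_1=u-a_1$, the agent chooses $\emptyset$ when $u+\epsilon_1<0$ and $\tau(u+\epsilon_1)+\epsilon_2+x_2<0$. She chooses $\{1\}$ when $u+\epsilon_1>0$ and the same second inequality holds. Varying $x_2$, we find that for a.e.\ $u$, all $n$, and both signs, the structures agree on
\begin{align*}
&\E\big[(\tau(u+\epsilon_1)+\epsilon_2)^n\,1[\pm(u+\epsilon_1)>0]\big]\\
&\qquad=\sum_{l=0}^n\binom nl\int g_l(u+v)\,1[\pm(u+v)>0]\,\lambda_{n-l}(dv),
\end{align*}
where $g_l(u)=\E[\tau(u)^l]$ and $\lambda_l(A)=\E[\epsilon_2^l\,1[\epsilon_1\in A]]$.

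The objects $g_0$ and $\lambda_0$ agree. Suppose $g_l$ and $\lambda_l$ agree for $l<n$, and put $g=g_n-\tilde g_n$ and $\lambda=\lambda_n-\tilde\lambda_n$. Then, for a.e.\ $u$,
\begin{equation}\label{wh}
\int g(u+v)\,1[\pm(u+v)>0]\,\lambda_0(dv)+\lambda\{v:\pm(u+v)>0\}=0 .
\end{equation}
We have $\lambda(\R)=0$ because the distributions of $\epsilon_2$ agree. Adding the two equations gives $\int g(u+v)\lambda_0(dv)=0$ for a.e.\ $u$.

The function $\tau$ is continuous and monotone, with limits $a_2$ and $a_{12}-a_1$. Hence $g$ is continuous and of bounded variation, and $g(\cdot)-g(\cdot+1)$ is integrable. By deconvolution this difference is zero. A periodic function of bounded variation on $\R$ is constant, and here the constant must be zero. Now (\ref{wh}) gives $\lambda=0$.

By induction, $\lambda_n(A)=\tilde\lambda_n(A)$ for all $n$ and $A$. These are the moments of the measure $P(\epsilon_1\in A,\epsilon_2\in\cdot)$, so the distributions of $(\epsilon_1,\epsilon_2)$ agree.
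\end{proof}

\subsection{Proof of Theorem \ref{T5}}

\begin{proof}
The exponential moment bound makes $\Theta$ tight and uniformly integrable, and it is preserved under weak limits. Thus $\Theta$ is a compact metric space in the weak topology. Fix $\theta$. For a.e.\ $x$, ties have probability zero under $\theta$, and at such $x$ the map $\theta'\mapsto p_{\theta'}(\mathbf d|x)$ is continuous at $\theta$ by the portmanteau theorem. By dominated convergence, $\theta$ has neighborhoods on which the oscillation of the summand of $Q_N$ has arbitrarily small expectation. A finite subcover and the strong law show that, almost surely, $Q_N$ converges uniformly to its continuous expectation $Q$.

If $\theta_0$ is the true structure, then $Q(\theta)-Q(\theta_0)=\sum_{\mathbf d}\E[(p_\theta(\mathbf d|X)-p_{\theta_0}(\mathbf d|X))^2]$. Every limit point of $\hat\theta$ is therefore observationally equivalent to $\theta_0$. Theorem \ref{T1}(i) completes the proof.
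\end{proof}

\section{Proofs of the Remaining Theorems}\label{appB}

The following lemma gives three of our lower bounds.

\begin{lemma}\label{L6}
Suppose P1--P2 and (\ref{bdd}) hold without covariates, and let $M>2(B+1)$. Let $\cC$ be a family of nonempty bundles and $a^*$ a valuation. Suppose that for all distinct $c,c'\in\cC$ there are bundles $d,d'$ with
\begin{equation}\label{exch}
1_d+1_{d'}=1_c+1_{c'}\qquad\text{and}\qquad a^*_d+a^*_{d'}\geq a^*_c+a^*_{c'}+2M .
\end{equation}
Let $H=a^*+[-1,1]^{2^J-1}$ and $\psi(a)=1[a\in H]\prod_{c\in\cC}\mathrm{sgn}(a_c-a_c^*)$. If $T<|\cC|$ and $\alpha$ has a density $f\geq\kappa>0$ on $H$, then $f+\kappa\psi$ is a density that is observationally equivalent to $f$ under the same shocks.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\cC$ consist of the $2^{J-1}$ bundles of odd size, and let $a^*_d=-M\cdot1[d\in\cC]$. Given distinct $c,c'\in\cC$, take a good that belongs to just one of them and move it to the other. Both resulting bundles have even size, so (\ref{exch}) holds and Lemma \ref{L6} applies. The perturbation has compact support, so P3 is preserved. By (\ref{mobius}), $\Gamma_\cJ=\sum_d\pm a_d$. Therefore
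\[
\Big|\int e^{iu\Gamma_\cJ}\psi(a)\,da\Big|=\Big|\frac{2(1-\cos u)}{u}\Big|^{2^{J-1}}\Big|\frac{2\sin u}{u}\Big|^{2^{J-1}-1},
\]
which is nonzero for small $u\neq0$. The two distributions of $\Gamma_\cJ$ differ.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\mathcal E$ be a random subset of the $n=2^{J-1}$ odd bundles. For $d\neq\emptyset$, set
\[
(\alpha_d,\pi_d)=\begin{cases}(4|d|,\ 4|d|+1),&|d|\text{ even},\\ (4|d|-3+2\cdot1[d\in\mathcal E],\ 4|d|-2),&|d|\text{ odd}.\end{cases}
\]
The net utility $\alpha_d-\pi_d$ is $1$ for $d\in\mathcal E$ and $-1$ for every other nonempty bundle. An agent thus buys under the tariff exactly when $\mathcal E\neq\emptyset$.

Under item prices, compare an odd bundle $d$ with the bundles obtained by adding or removing one good. It can be optimal only if $d=\{j:4+x_j>0\}$. So at given prices, the $T$ choices depend on $\mathcal E$ only through the membership of at most $T$ given bundles. Let $\mathcal E$ be uniformly distributed given its size $W$. The probability that $l$ given bundles belong to $\mathcal E$ is $\E\binom Wl/\binom nl$. By inclusion--exclusion, the distribution of the data depends only on the first $T$ moments of $W$.

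Consider the $T+2$ distinct nodes $0,1,K,4K,\dots,T^2K$, all at most $n$. Give node $u$ the weight $\omega_u=\prod_{v\neq u}(v-u)^{-1}$, the product being over the other nodes. Up to a common sign these are divided-difference weights, so $\sum_u\omega_uq(u)=0$ for every polynomial $q$ of degree at most $T$. After normalization, the negative and positive parts of $\omega$ are thus two distributions of $W$ with the same first $T$ moments.

Since $\omega_0=K^{-T}(T!)^{-2}>0$, the negative part has $W\neq0$ with probability one. For $1\leq l\leq T$, the identity $\prod_{1\leq j\leq T,\,j\neq l}|j^2-l^2|=(T-l)!\,(T+l)!/(2l^2)$ gives
\[
\frac{|\omega_{l^2K}|}{\omega_0}=\frac{2\,(T!)^2}{(l^2K-1)\,(T-l)!\,(T+l)!}\leq\frac{2}{(K-1)\,l^2}.
\]
Also $\omega_1<0$. Under the positive part, therefore, $P(W\neq0)\leq\frac2{K-1}\sum_{l\geq1}l^{-2}<\frac4{K-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
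Each $\alpha_d$ is a sum of $|d|$ edge differences $r_e(\alpha)$. By Lemma \ref{L2}, the joint distribution of any $T$ edge differences is identified. This gives (i) and (ii). Part (iii) is statement (a) in the proof of Theorem \ref{T6}, with $m=J$ and $F=[\emptyset,S]$.

For the negative statements, take $\xi_t=0$ and $\alpha_d=\alpha_{d\cap S}$. A good $j\notin S$ is then bought exactly when $x_j>0$, so we may assume $S=\cJ$ and $J=k$. The claim about $\Gamma_S$ follows from Theorem \ref{T2}.

For $\alpha_S$, let $\alpha_d=\sum_{l\leq|d|}(b_l-3l)$ with a random $b\in\{0,1\}^k$. Order the price variables as $x_{(1)}>\dots>x_{(k)}$. The sequence $x_{(l)}+b_l-3l$ is decreasing, and the agent buys the goods for which it is positive. The bit $b_l$ matters only if $x_{(l)}\in[3l-1,3l]$. This happens for at most one $l$, since the intervals are disjoint and increasing while $x_{(l)}$ is decreasing.

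Now let $b$ be uniform on the vectors with even sum, or uniform on those with odd sum. Any $k-1$ bits have the same distribution in both cases, so the cases are observationally equivalent when $T<k$. The two distributions of $\alpha_S$ have disjoint supports.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T7}]
Put $g_S=e^{\Gamma_S}$ and $y_{jt}=e^{x_{jt}}$. The probability of a history $\mathbf d$ given the coefficients is $\ell_{\mathbf d}(g,y)=A_{\mathbf d}/R$, where
\[
A_{\mathbf d}=\prod_{t=1}^T\Big(\prod_{S\subseteq d_t,\,1\leq|S|\leq m}g_S\prod_{j\in d_t}y_{jt}\Big),\qquad R=\sum_{\mathbf d\in\cD^T}A_{\mathbf d}.
\]
Both are polynomials of degree at most one in each $y_{jt}$. For an integer $r$ and a multi-index $\gamma$ with $|\gamma|\leq r$, the function $R^{r+1}\partial_g^\gamma\ell_{\mathbf d}$ is thus a polynomial in $(g,y)$ of degree at most $r+1$ in each $y_{jt}$. Consider the requirement
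\begin{equation}\label{pde}
\sum_{|\gamma|\leq r}q_\gamma(g)\,\partial_g^\gamma\ell_{\mathbf d}(g,y)=0\qquad\text{for all }\mathbf d\text{ and }y .
\end{equation}
Multiply by $R^{r+1}$ and collect monomials in $y$. This gives at most $2^{JT}(r+2)^{JT}$ homogeneous linear equations in $\binom{r+n}{n}$ unknowns $q_\gamma$, over the field of rational functions of $g$. Since $n>JT$, there is a nonzero solution for large $r$. Clearing denominators, we take the $q_\gamma$ to be polynomials.

Let $\mathcal L$ be the differential operator in (\ref{pde}) and $\mathcal L^*$ its formal adjoint. The density $f$ of $g$ is bounded away from zero on a closed ball in $(0,\infty)^n$. The operator $\mathcal L^*$ is nonzero and has polynomial coefficients. Hence some smooth $\phi$ supported in this ball has $\psi=\mathcal L^*\phi\neq0$. Integration by parts gives $\int\psi\,\ell_{\mathbf d}\,dg=\int\phi\,\mathcal L\ell_{\mathbf d}\,dg=0$ for all $\mathbf d$ and $y$. Summing over $\mathbf d$ gives $\int\psi\,dg=0$. For small $\kappa>0$, $f+\kappa\psi$ is therefore a different and observationally equivalent density, and it satisfies P3.
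\end{proof}

\begin{proof}[Proof of Theorem \ref{T8}]
For the lower bounds, we apply Lemma \ref{L6} with $\xi_t=0$, $B=0$, $M=3$, and $f$ uniform on $H$. On $H$, the second differences in (\ref{second}) are within $4<2M$ of those of $a^*$.

For (i), let $a_d^*=M|d|^2$, whose second differences equal $2M$. All goods are then complements on $H$. Let $\cC$ be the bundles of size $\lfloor J/2\rfloor$. Taking $d=c\cup c'$ and $d'=c\cap c'$ raises the sum of the $a^*$ values by $2M|c\setminus c'|^2$, so (\ref{exch}) holds.

For (ii), classify the nonempty bundles by $\sum_{j\in d}j$ modulo $J+1$, as in \cite{VT65}. Let $\cC$ be a largest class, so $|\cC|\geq(2^J-1)/(J+1)$. Adding, removing, or replacing one good takes a bundle out of $\cC$. Let $a_d^*=-2M|d|^2-M\cdot1[d\in\cC]$. Its second differences are at most $-2M$, so all goods are substitutes on $H$. If $|c|>|c'|$, move a good of $c\setminus c'$ to $c'$. If $|c|=|c'|$, exchange a good of $c\setminus c'$ with one of $c'\setminus c$. In both cases the sum of squared sizes does not increase, and both new bundles are outside $\cC$. Hence (\ref{exch}) holds.

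For sufficiency in (ii), let $\rho_c(a)=(a_{c\cup\{j\}}-a_c)_{j\notin c}$. When all goods are substitutes, $c$ is the unique best bundle in $[c,\cJ]$ exactly when adding any single good lowers utility. By (\ref{faces}), the joint distribution of $(\rho_{c_t}(\alpha)+\rho_{c_t}(\xi_t))_{t\leq T}$ is thus identified for any $c_1,\dots,c_T$. The proof of Lemma \ref{L2} applies to vector-valued linear maps, so for $T\geq2$ the distribution of $(\rho_{c_t}(\alpha))_{t\leq T}$ is identified. This vector determines $\alpha$ if the edges $[c_t,c_t\cup\{j\}]$ connect all of $\cD$.

We use the radius-one case of the covering theorem of \cite{CEK02}, after complementing sets. It provides an absolute constant $C_0$ and a family of at most $C_02^J/J$ bundles such that every bundle is a member or a member plus one good. The corresponding graph on $\cD$ has at most $C_02^J/J$ components. While it is disconnected, some edge $[c,c\cup\{j\}]$ joins two components, and adding $c$ to the family reduces their number. So $2C_02^J/J$ bundles suffice.
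\end{proof}

\section{Proofs of Technical Lemmas}\label{appC}

\begin{proof}[Proof of Lemma \ref{L1}]
By P1, P2, and observational equivalence, (\ref{faces}) holds when every $F_t=\cD$. For $F_t=[A_t,A'_t]$, replace $x_t$ by $x_t+n(1_{A_t}-1_{\cJ\setminus A'_t})$. For a.e.\ $x$, the resulting equality holds for all integers $n$. The shift adds $n|A_t|$ to the utility of every bundle in $F_t$, and at most $n(|A_t|-1)$ to that of every other bundle. For each $(a,\xi_t)$ and all large $n$, $d_t$ is thus uniquely best in $\cD$ if and only if it is uniquely best in $F_t$. Dominated convergence gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Using edges in (\ref{faces}) shows that
\begin{equation}\label{edges}
\big(r_{e_t}(\alpha)+r_{e_t}(\xi_t)\big)_{t\leq T}
\end{equation}
has the same distribution under both structures. Take $e_1=e_2=e$ and subtract the means. Then $\E r_e(\xi_2)-\E r_e(\xi_1)$ agrees. Summing over a path of edges from $\emptyset$ to $d$ gives $(z_{d2}-z_{d1})'(\beta-\tilde\beta)=0$ for all $d$ and almost every $z$. By P4, $\beta=\tilde\beta$, so the shock means agree.

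Next use the same edge $e$ in periods $s\neq t$. Near zero, let $\Lambda,\Lambda_s,\Lambda_t$ be the differences between the two structures of the log characteristic functions of $r_e(\alpha),r_e(\xi_s),r_e(\xi_t)$. Independence gives $\Lambda(u+v)+\Lambda_s(u)+\Lambda_t(v)=0$. Differentiating in $v$ at zero gives $\nabla\Lambda(u)=-\nabla\Lambda_t(0)=0$. So $\Lambda$, and then $\Lambda_s$, vanishes near zero. By P3, the distributions of $r_e(\xi_s)$ agree.

Finally, divide the characteristic function of (\ref{edges}) near zero by the product of those of the $r_{e_t}(\xi_t)$. By P3 again, the distributions of $(r_{e_t}(\alpha))_{t\leq T}$ agree.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Start with the step $(\{1\},\emptyset)$. For each nonempty $S\subseteq\{2,\dots,J\}$ with $|S|\leq m-1$, add the step $(S,L)$, where
\[
L=\{1\}\ \text{ if }|S|<m-1,\qquad L=\{1,\dots,j_S-1\}\ \text{ if }|S|=m-1 .
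\]
There are $T_{J,m}$ steps. Order them by increasing $\iota(S)=\sum_{j\in S}2^j$.

Let $R\neq\{1\}$ with $1\leq|R|\leq m$. If $1\in R$ or $|R|=m$, then $\Gamma_R$ is new exactly at the step with $S=R\setminus\{\min R\}$. Otherwise it is new exactly at the step with $S=R$. This is the first property of a plan.

For the second, let $R\subseteq S\cup L$ with $R\not\supseteq S$. Then $R$ omits a good of $S$, which is at least $j_S$, and adds only goods below $j_S$. So $\iota(R)<\iota(S)$. The step $(S',L')$ at which $\Gamma_R$ is new has $S'\subseteq R$, and hence comes earlier.

If $m\geq3$, each face has dimension at most $\max\{2,J-m+2\}<J$. If $m=2$, only the last step $(\{J\},\{1,\dots,J-1\})$ has a face of dimension $J$. Replace it by the two steps $(\{J\},\{1,\dots,J-2\})$ and $(\{J-1,J\},\emptyset)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
Write $y=\Gamma_S$, $b=(\Gamma_{S\cup\{j\}})_{j\in L}$, $w=(x_j)_{j\in L}$, and $v=x_{j_S}$. For $d$ in the face of the step, let $V_d$ be $\xi_{dt}$ plus the contribution of the old coefficients to $a_d$. For $c\subseteq L$, the new coefficients add $y+b(c)$ to the utility of $S\cup c$ and nothing to that of $(S\setminus\{j_S\})\cup c$. Hence
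\begin{equation}\label{kernel}
h=\E\big[I(w+b)\,1[\tau(w)-y<v]\big],
\end{equation}
where
\begin{align*}
I(w)&=1[V_{S\cup c}+w(c)<V_S\text{ for all nonempty }c\subseteq L],\\
\tau(w)&=\max_{c\subseteq L}\{V_{(S\setminus\{j_S\})\cup c}+w(c)\}-V_S .
\end{align*}
The random functions $I$ and $\tau$ do not depend on $(b,y)$. Let $G(w)=\E I(w)$.

\emph{Step 1: If $\eta$ is a finite signed measure on $\R^L$ and $\int G(w+b)\,\eta(db)=0$ for a.e.\ $w$, then $\eta=0$.} If $L=\emptyset$, then $\eta$ is a number and $G=1$, so this is trivial. Otherwise, let $R$ be the largest absolute difference of $V$ along an edge of $[S,S\cup L]$. It has an exponential moment. If $w_j\geq R$, then $I(w)=0$. In the range $w_j<-R$, the function $I$ does not depend on $w_j$, because the inequalities with $j\in c$ follow from the others.

Consider the mixed difference $\Delta I(w)=\sum_{c\subseteq L}(-1)^{|c|}I(w+1_c)$. It is bounded by $2^{|L|}$ and vanishes outside $[-R-1,R]^L$. Integrating one coordinate at a time shows that $\int\Delta I(w)\,dw$ is the value of $I$ when all coordinates are below $-R$, which is 1. So $\Delta G=\E\Delta I$ is the density of a signed measure with an exponential moment and total mass 1. The hypothesis implies $\int\Delta G(w+b)\,\eta(db)=0$ for a.e.\ $w$. Deconvolution gives $\eta=0$.

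\emph{Step 2: A triangular system.} Define $\nu_l(A)=\int1[b\in A]\,y^l\,d\nu$. By (\ref{kernel}), for fixed $w$ the map $v\mapsto\int h\,d\nu$ is the left-continuous distribution function of a signed measure. That measure is the image, under $\tau(w)-y$, of the product of $\nu$ and the shock distribution weighted by $I(w+b)$. For a.e.\ $w$ it is zero, so its $n$-th moment vanishes:
\[
\sum_{l=0}^n\binom nl(-1)^l\int\E\big[I(w+b)\,\tau(w)^{n-l}\big]\,\nu_l(db)=0,\qquad n=0,1,\dots
\]
All integrals converge absolutely. If $\nu_l=0$ for all $l<n$, this equation reduces to $\int G(w+b)\,\nu_n(db)=0$, and Step 1 gives $\nu_n=0$. By induction every $\nu_n$ is zero. For each Borel set $A$, the measure $\nu(A\times\cdot)$ then has an exponential moment and all its moments vanish. Hence $\nu=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
We prove the following by induction on $k$, for every $\nu$ with an exponential moment. If $\int\prod_{s\leq k}h_s\,d\nu=0$ a.e., then the marginal of $\nu$ on the new coefficients of the first $k$ steps is zero. For $k=0$ both statements say that $\nu$ has total mass zero.

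Let $k\geq1$, and let $o$ denote the old coefficients at step $k$. For a.e.\ $x_k$, the induction hypothesis applies to the signed measure $h_k(x_k,\cdot)\nu$. Its marginal on $o$ is thus zero.

Let $\lambda$ be the marginal of $|\nu|$ on $o$. Disintegrate the marginal of $\nu$ on the old and new coefficients as $\lambda(do)\,\nu_o(db,dy)$. For $\lambda$-almost every $o$, the signed measure $\nu_o$ has an exponential moment. The marginal of $h_k(x_k,\cdot)\nu$ on $o$ has $\lambda$-density $\int h_k(x_k,\cdot)\,d\nu_o$. By Fubini's theorem, for $\lambda$-almost every $o$ this density vanishes for a.e.\ $x_k$. Lemma \ref{L4} gives $\nu_o=0$, which completes the induction. The case $k=n$ is the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L6}]
Fix $x_t$ and $\xi_t$, and put $u_d=a_d^*+\sum_{j\in d}(x_{jt}+\xi_{\{j\}t})$. For every valuation in $H$ we have $|U_{dt}-u_d|\leq B+1$. So if $c$ is a best bundle for some valuation in $H$, then $u_c\geq u_d-2(B+1)$ for all $d$. If this held for two distinct $c,c'\in\cC$, then (\ref{exch}) would give
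\[
2M\leq u_d+u_{d'}-u_c-u_{c'}\leq4(B+1),
\]
a contradiction. Hence at most one bundle of $\cC$ is ever best as $a$ ranges over $H$. On $H$, the set of best bundles in period $t$ therefore depends on at most one of the coordinates $(a_c)_{c\in\cC}$.

Fix the prices and shocks of all periods. Since $T<|\cC|$, some coordinate $a_c$ with $c\in\cC$ affects none of the choices on $H$. Integrating over this coordinate first shows that $\psi$ integrates to zero against the indicator of every choice history. Averaging over the shocks, which are independent of $\alpha$, shows that $f$ and $f+\kappa\psi$ give the same probabilities to all histories. Finally, $\int\psi=0$ and $|\psi|\leq1$, so $f+\kappa\psi$ is a density.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Allen and Rehbeck(2022)]{AR22}
\textsc{Allen, R. and J. Rehbeck} (2022): ``Latent complementarity in bundles models,'' \emph{Journal of Econometrics}, 228, 322--341.

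\bibitem[Blumrosen and Nisan(2009)]{BN09}
\textsc{Blumrosen, L. and N. Nisan} (2009): ``On the computational power of demand queries,'' \emph{SIAM Journal on Computing}, 39, 1372--1391.

\bibitem[Chen et al.(2022)]{CFJSW22}
\textsc{Chen, N., S. Farajollahzadeh, Q. Jin, F. Shen, and G. Wang} (2022): ``Learning consumer preferences from bundle sales data,'' arXiv:2209.04942.

\bibitem[Cooper et al.(2002)]{CEK02}
\textsc{Cooper, J. N., R. B. Ellis, and A. B. Kahng} (2002): ``Asymmetric binary covering codes,'' \emph{Journal of Combinatorial Theory, Series A}, 100, 232--249.

\bibitem[Dunker et al.(2022)]{DHK22}
\textsc{Dunker, F., S. Hoderlein, and H. Kaido} (2022): ``Nonparametric identification of random coefficients in endogenous and heterogeneous aggregate demand models,'' arXiv:2201.06140.

\bibitem[Evdokimov and White(2012)]{EW12}
\textsc{Evdokimov, K. and H. White} (2012): ``Some extensions of a lemma of Kotlarski,'' \emph{Econometric Theory}, 28, 925--932.

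\bibitem[Fox et al.(2012)]{FKRB12}
\textsc{Fox, J. T., K. i. Kim, S. P. Ryan, and P. Bajari} (2012): ``The random coefficients logit model is identified,'' \emph{Journal of Econometrics}, 166, 204--212.

\bibitem[Fox and Lazzati(2017)]{FL17}
\textsc{Fox, J. T. and N. Lazzati} (2017): ``A note on identification of discrete choice models for bundles and binary games,'' \emph{Quantitative Economics}, 8, 1021--1036.

\bibitem[Gentzkow(2007)]{G07}
\textsc{Gentzkow, M.} (2007): ``Valuing new goods in a model with complementarity: Online newspapers,'' \emph{American Economic Review}, 97, 713--744.

\bibitem[Honor\'e and Lewbel(2002)]{HL02}
\textsc{Honor\'e, B. E. and A. Lewbel} (2002): ``Semiparametric binary choice panel data models without strictly exogeneous regressors,'' \emph{Econometrica}, 70, 2053--2063.

\bibitem[Kasahara and Shimotsu(2009)]{KS09}
\textsc{Kasahara, H. and K. Shimotsu} (2009): ``Nonparametric identification of finite mixture models of dynamic discrete choices,'' \emph{Econometrica}, 77, 135--175.

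\bibitem[Kotlarski(1967)]{K67}
\textsc{Kotlarski, I.} (1967): ``On characterizing the gamma and the normal distribution,'' \emph{Pacific Journal of Mathematics}, 20, 69--76.

\bibitem[Lewbel(2000)]{L00}
\textsc{Lewbel, A.} (2000): ``Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables,'' \emph{Journal of Econometrics}, 97, 145--177.

\bibitem[Linial and Nisan(1990)]{LN90}
\textsc{Linial, N. and N. Nisan} (1990): ``Approximate inclusion-exclusion,'' \emph{Combinatorica}, 10, 349--365.

\bibitem[Nisan and Segal(2006)]{NS06}
\textsc{Nisan, N. and I. Segal} (2006): ``The communication requirements of efficient allocations and supporting prices,'' \emph{Journal of Economic Theory}, 129, 192--224.

\bibitem[Ouyang and Yang(2023)]{OY23}
\textsc{Ouyang, F. and T. T. Yang} (2023): ``Semiparametric discrete choice models for bundles,'' arXiv:2306.04135.

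\bibitem[Ouyang et al.(2020)]{OYZ20}
\textsc{Ouyang, F., T. T. Yang, and H. Zhang} (2020): ``Semiparametric identification and estimation of discrete choice models for bundles,'' \emph{Economics Letters}, 109321.

\bibitem[Sher and Kim(2014)]{SK14}
\textsc{Sher, I. and K. i. Kim} (2014): ``Identifying combinatorial valuations from aggregate demand,'' \emph{Journal of Economic Theory}, 153, 428--458.

\bibitem[\v{S}palek(2008)]{S08}
\textsc{\v{S}palek, R.} (2008): ``A dual polynomial for OR,'' arXiv:0803.4516.

\bibitem[Varshamov and Tenengolts(1965)]{VT65}
\textsc{Varshamov, R. R. and G. M. Tenengolts} (1965): ``Codes which correct single asymmetric errors,'' \emph{Automation and Remote Control}, 26, 286--290.

\bibitem[Wang(2023)]{W23}
\textsc{Wang, R.} (2023): ``Testing and identifying substitution and complementarity patterns,'' arXiv:2304.00678.

\end{thebibliography}
\end{document}
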